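# Wideband Fading at Finite Blocklength: Sharp Limits of the Second-Order Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang, Collins, Durisi, Polyanskiy, and Poor obtained a second-order expansion of the minimum energy per bit needed to send $k$ bits at low rate over a Rayleigh-fading channel known to the receiver. Its $1/\sqrt k$ term is that of the unfaded Gaussian channel. This paper determines how far the expansion extends to single-antenna i.i.d. fading with a finite fourth moment.

For every error probability $\epsilon<1/2$, the expansion holds for all fading distributions if and only if the blocklength $n$ satisfies $\limsup (\log n)/\sqrt{2k\log 2}\le b_{\rm c}(\epsilon)$. The constant $b_{\rm c}(\epsilon)$ is positive and finite, and we compute it for $\epsilon\le Q(2)\approx0.023$. Beyond this threshold, some fading channels need strictly less energy than the Gaussian channel. The proof rests on a variational formula for the limiting error probability, which is non-Gaussian in general.

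For $\epsilon>1/2$, the expansion fails already at polynomial blocklengths. We find the correct second-order term when the power gain has an exponential tail and $n=k^{\alpha+o(1)}$ with $\alpha>3/2$. For Rayleigh fading, the Gaussian variance constant $2$ becomes $2\alpha-1+1/(2\alpha-1)$.

**Index Terms**—Energy per bit, fading channels, finite-blocklength regime, meta-converse, wideband slope.

## I. Introduction

### A. Background

Consider the channel
$$Y_i=H_iX_i+Z_i,\qquad i=1,\dots,n \tag{1}$$
where the $Z_i$ are i.i.d. $\mathcal{CN}(0,1)$. The $H_i$ are i.i.d., independent of the noise, and known to the receiver only. Let $G_i\triangleq|H_i|^2$. By a *fading distribution* we always mean one with $\mathbb E[G]=1$ and $\kappa\triangleq\mathbb E[G^2]<\infty$. The capacity at signal-to-noise ratio (SNR) $P$ is $C(P)=\mathbb E[\log(1+PG)]$.

Let $\epsilon^*(n,E,M)$ be the infimum of the average error probability over codes with $M$ codewords of length $n$, each of energy at most $E$. The minimum energy per bit for $k$ bits at rate $R=k/n$ is
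$$E_{\rm b}^*(k,\epsilon,R)\triangleq k^{-1}\inf\{E:\epsilon^*(n,E,2^k)\le\epsilon\}.$$
Its asymptotic counterpart $E_{\rm b}^*(R)$ solves $C(RE_{\rm b}^*(R))=R\log2$. Verdú's wideband approximation [2] reads
$$E_{\rm b}^*(R)=\log2+\tfrac\kappa2(\log 2)^2R+o(R),\qquad R\to0. \tag{2}$$
For the additive white Gaussian noise (AWGN) channel with unlimited blocklength, the minimum energy per bit is [3]
$$\log2+\sqrt{\frac{2\log2}{k}}\,Q^{-1}(\epsilon)+o\Big(\frac1{\sqrt k}\Big). \tag{3}$$
The same holds for Rayleigh fading when $\epsilon<1/2$ [4].

Yang *et al.* [1, Th. 3] used their beta-beta bounds to combine (2) and (3). For Rayleigh fading, as $k\to\infty$ and $R\to0$,
$$E_{\rm b}^*(k,\epsilon,R)=\log2+(\log2)^2R+\sqrt{\frac{2\log2}{k}}\,Q^{-1}(\epsilon)+o(R)+o\Big(\frac1{\sqrt k}\Big). \tag{4}$$
They point out that their proof depends on the Gaussianity of the fading. They also recall from [4, Sec. III.D] that for some fading distributions even the leading term is incorrect. Neither (2) nor (3) suggests such a restriction, so it is natural to ask where it comes from.

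### B. Contributions

We study the sharper statement
$$E_{\rm b}^*(k,\epsilon,R)=E_{\rm b}^*(R)+\sqrt{\frac{2\log2}{k}}\,Q^{-1}(\epsilon)+o\Big(\frac1{\sqrt k}\Big),\qquad k\to\infty,\ R\to0. \tag{5}$$
By (2), it implies (4). It is stronger when $R\gg1/\sqrt k$, where the $o(R)$ remainder in (4) can hide the $1/\sqrt k$ term. All our counterexamples have $R=o(1/\sqrt k)$, so they also rule out the weaker form.

- We determine the limiting error probability in the second-order regime below capacity, for every fading distribution and every growth rate of $n$, provided that the SNR vanishes (Theorem 1).
- For $\epsilon<1/2$, we show that (5) holds for all fading distributions exactly up to blocklength $\exp\{(b_{\rm c}(\epsilon)+o(1))\sqrt{2k\log2}\}$. The constant is explicit for $\epsilon\le Q(2)$ (Theorem 3).
- For a fixed distribution whose power gain has finite kurtosis, we show that (5) holds at every blocklength if $\epsilon$ is below an explicit level (Theorem 4).
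- For $\epsilon>1/2$, exponential fading tails, and $n=k^{\alpha+o(1)}$ with $\alpha>3/2$, we show that (5) is false and find the correct coefficient (Theorem 5).

### C. Notation

Logarithms are natural. We write $\phi$, $\Phi$, and $Q=1-\Phi$ for the standard normal density, distribution function, and tail. The letter $N$ denotes a standard normal variable independent of the fading. We set $v\triangleq\kappa-1$ and $t^\pm\triangleq\max\{\pm t,0\}$. The symbols $o_{\mathbb P}$ and $O_{\mathbb P}$ denote orders in probability. Remainders may depend on the fading distribution. *On-off fading* with parameter $p$ means that $G=0$ with probability $p$ and $G=1/(1-p)$ otherwise.

## II. The Limiting Error Probability

For $b\in[0,\infty]$ and a finite, possibly empty, sequence $a=(a_1,\dots,a_m)$ of positive numbers, let
$$S_b(a)\triangleq\sum_{i=1}^m\big(a_i-\min\{a_iG_i,b\}\big),\qquad \Psi_b(z)\triangleq\inf_a\mathbb P[N+S_b(a)>z]. \tag{6}$$
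Note that $\Psi_0=Q$.

**Theorem 1.** *Fix a fading distribution and $z>0$. Suppose that $E\to\infty$, $E/n\to0$,*
$$\frac{\log n}{\sqrt{2E}}\to b\in[0,\infty],\qquad \log M=nC(E/n)-z\sqrt{2E}+o(\sqrt E). \tag{7}$$
*Then $\epsilon^*(n,E,M)\to\Psi_b(z)$.*

*Proof:* See Appendix I. ∎

The formula has a simple interpretation. Energy that is spread thinly is insensitive to the fading and yields the Gaussian term $N$. The transmitter may also put energy $a_i\sqrt{2E}$ into a single pulse and encode information in its position. The pulse delivers about $a_iG_i\sqrt{2E}$ nats, but not more than about $\log n$. Hence $S_b(a)$ is the normalized loss from using pulses. Its mean is nonnegative, but its skewness can still lower the error probability.

To decide when this happens, define for $z>0$
$$f_z(x)\triangleq\Phi(x-z)-Q(z)-x\phi(z). \tag{8}$$
We have $f_z(0)=0$, and $f_z'$ is positive on $(0,2z)$ and negative outside $[0,2z]$. So $f_z$ has a unique positive root $b_0(z)>2z$. It is nonnegative to the left of this root and negative to the right.

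**Lemma 2.** *Let $z>0$.*

1. *$\Psi_b(z)$ is at most $Q(z)$. It is nonincreasing in $b$ and $z$, $1$-Lipschitz in $z$, and continuous in $b\in(0,\infty)$.*
2. *There is a $b>0$, depending only on $z$, such that $\Psi_b(z)=Q(z)$ for every fading distribution. If $z\ge2$, one can take $b=b_0(z)$.*
3. *If $b>b_0(z)$, then $\Psi_b(z)<Q(z)$ for on-off fading with sufficiently small $p$.*
4. *If $b<\infty$ and $\Psi_b(z)=Q(z)$, then $\Psi_b(y)>Q(z)$ for every $y<z$.*
5. *If $\mathbb E[(G-1)^4]\le Kv^2$ with $K\ge3$, and if $z\ge2$ and $Q(z)\le2/(5K)$, then $\Psi_\infty(z)=Q(z)$.*

*Proof:* See Appendix II. ∎

## III. Relation to Existing Results

*1) Converse bounds for coherent fading:* A codeword that concentrates its energy on a few symbols need not obey a central limit theorem. In [4], this is handled through properties of sums of exponential variables, and the converse in [1] builds on that analysis. At fixed SNR, Collins and Polyanskiy [6] impose a peak constraint.

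We instead mix the capacity-achieving output distribution, symbol by symbol, with a wide Gaussian of weight about $1/n$. This caps the contribution of each symbol at about $\log n$, whatever the fading distribution. The same bound shows that $E_{\rm b}^*(k,\epsilon,R)\to\log2$ for all $\epsilon\in(0,1)$ whenever $R\to0$ and $\log n=o(k)$ (Remark 3). Thus, the first-order failure noted in [1], [4] requires exponential blocklength.

*2) Power control:* Under a long-term power constraint, it pays to switch off transmission with some probability [7], and the optimum is found by a tangent-line construction. The root $b_0(z)$ has a similar origin. Here, however, every codeword meets the energy constraint, and the fading does the switching.

*3) Small-deviation inequalities:* Lemma 2 needs a lower bound on the tail of a sum of independent variables. Related bounds appear in work on Feige's conjecture [8]–[10], and the quartic in the first step of Lemma 7 comes from the fourth-moment method of [8]. Those results contain no Gaussian summand. We need a bound that stays exact as the variance of the sum tends to zero, which is the purpose of the second step of Lemma 7.

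## IV. The Minimum Energy per Bit

### A. The Threshold for All Fading Distributions

**Theorem 3.** *Let $0<\epsilon<1/2$ and $z=Q^{-1}(\epsilon)$. There is a constant $b_{\rm c}(\epsilon)\in(0,b_0(z)]$ with the following property. Along a sequence with $k\to\infty$ and $R=k/n\to0$, the expansion (5) holds for every fading distribution if and only if*
$$\limsup\frac{\log n}{\sqrt{2k\log2}}\le b_{\rm c}(\epsilon). \tag{9}$$
*If (9) fails, there are a fading distribution and a $\delta>0$ such that, infinitely often,*
$$E_{\rm b}^*(k,\epsilon,R)\le\log2+\sqrt{\frac{2\log2}{k}}\,\big(Q^{-1}(\epsilon)-\delta\big). \tag{10}$$
*If $\epsilon\le Q(2)$, then $b_{\rm c}(\epsilon)$ is the unique positive solution $b=b_0(z)$ of $\Phi(b-z)=\epsilon+b\phi(z)$.*

*Proof:* Let $b_{\rm c}(\epsilon)$ be the supremum of all $b$ such that $\Psi_b(z)=\epsilon$ for every fading distribution. By parts 2 and 3 of Lemma 2, $0<b_{\rm c}\le b_0(z)$, with $b_{\rm c}=b_0(z)$ if $z\ge2$. By part 1, $\Psi_b(z)=\epsilon$ for all $b\le b_{\rm c}$.

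Pass to a subsequence along which $(\log n)/\sqrt{2k\log2}\to b\in[0,\infty]$. For $y>0$, set $E=kE_{\rm b}^*(R)+y\sqrt{2k\log2}$. Then $E\sim k\log2$. Since $C'(P)\to1$ as $P\to0$, we have $k\log2=nC(E/n)-y\sqrt{2E}+o(\sqrt E)$. Theorem 1 gives
$$\epsilon^*(n,E,2^k)\to\Psi_b(y). \tag{11}$$

Suppose that $b\le b_{\rm c}$. The limit in (11) exceeds $\epsilon$ for $y<z$, by part 4. It is at most $Q(y)<\epsilon$ for $y>z$. Hence (5) holds along every such subsequence, and so along the whole sequence under (9).

Suppose instead that $b>b_{\rm c}$. Then $\Psi_b(z)<\epsilon$ for some distribution, and so $\Psi_b(y)<\epsilon$ for some $y\in(0,z)$. Since $b>0$, we have $E_{\rm b}^*(R)=\log2+o(1/\sqrt k)$. Now (11) implies (10) for every $\delta<z-y$. ∎

*Remark 1:* By (3) and (10), a fading channel above the threshold can outperform the AWGN channel with the same average gain and unlimited bandwidth. For $\epsilon\le Q(2)$, rare erasures of symbols suffice, by part 3 of Lemma 2. The threshold is large: $b_{\rm c}(\epsilon)\sim1/\phi(Q^{-1}(\epsilon))$ as $\epsilon\to0$, and $b_{\rm c}(10^{-3})\approx297$.

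### B. A Fixed Fading Distribution

**Theorem 4.** *Suppose that $\mathbb E[(G-1)^4]\le Kv^2$ for some $K\ge3$, and let $0<\epsilon<\min\{Q(2),2/(5K)\}$. Then (5) holds whenever $k\to\infty$ and $R\to0$, with no upper bound on $n$.*

*Proof:* By parts 1 and 5 of Lemma 2, $\Psi_b(y)=Q(y)$ for all $b\in[0,\infty]$ and all $y$ near $Q^{-1}(\epsilon)$. Apply (11). ∎

*Remark 2:* One can take $K=9$ for Rician fading and $K=15$ for Nakagami-$m$ fading with $m\ge1/2$. For these models, Theorem 4 covers all $\epsilon<Q(2)$.

The constant $2/5$ cannot be replaced by any number larger than $1$. Indeed, on-off fading with $p\le1/3$ satisfies the hypothesis with $K=1/p$. Taking $m=1$ and $a_1\to\infty$ in (6) gives $\Psi_\infty(z)\le p$ for all $z$. By (11), the expansion (5) then fails for $p<\epsilon<1/2$ when $(\log n)/\sqrt k\to\infty$.

### C. Error Probability Above One Half

The statement of [1, Th. 3] does not restrict $\epsilon$, but its converse invokes the analysis of [4], which assumes $\epsilon<1/2$. The next theorem shows that a restriction is needed.

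**Theorem 5.** *Suppose that $-g^{-1}\log\mathbb P[G>g]\to\theta\in(0,\infty)$ as $g\to\infty$. Let $1/2<\epsilon<1$, and let $k\to\infty$ with $(\log n)/\log k\to\alpha\in(3/2,\infty)$. Then*
$$E_{\rm b}^*(k,\epsilon,R)=\log2+\sqrt{\frac{V(\alpha)\log2}{k}}\,Q^{-1}(\epsilon)+o\Big(\frac1{\sqrt k}\Big) \tag{12}$$
*where*
$$V(\alpha)\triangleq2+v\theta\,\frac{4(\alpha-1)^2}{2\alpha-1}.$$

*Proof:* See Appendix III. ∎

For Rayleigh fading, $v=\theta=1$ and $V(\alpha)=2\alpha-1+1/(2\alpha-1)$. In the regime $kR\to c\in(0,\infty)$ considered in [1], the constant is therefore $10/3$ rather than $2$.

When $\epsilon>1/2$, a large variance helps. Pulses of constant energy $u$ raise the variance per unit energy from $2$ to $2+vu$. They also move the output distribution away from that of the noise. The resulting loss is the second relative entropy in the golden formula of [1], and the largest $u$ that keeps it below $\sqrt k$ determines $V(\alpha)$.

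## V. Concluding Remarks

For $\epsilon<1/2$, Gaussian fading is not needed for the expansion of [1] until $\log n$ reaches a constant multiple of $\sqrt k$. Past that point, no expansion independent of the fading distribution is possible. For $\epsilon>1/2$ and exponential tails, the dependence on the fading appears at every blocklength exponent above $3/2$.

We have not proved that $b_{\rm c}(\epsilon)=b_0(Q^{-1}(\epsilon))$ for $Q(2)<\epsilon<1/2$. In that range, Theorem 3 gives a sharp threshold and an upper bound on its constant. The case $\epsilon>1/2$ with $\alpha\le3/2$ is not treated here.

## Appendix I: Proof of Theorem 1

### A. Preliminaries

We use two standard bounds. For every input distribution, with information density $\imath$,
$$\epsilon^*(n,E,M)\le\mathbb P[\imath\le\log M+\log E]+1/E+\mathbb P[\|X^n\|^2>E]. \tag{13}$$
This is Shannon's bound [5, Th. 2], with codewords that violate the constraint replaced by zero at the encoder.

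For every auxiliary distribution of $(Y^n,H^n)$, let $J$ be the log-likelihood ratio of the channel law given $x^n$ against that distribution. The meta-converse [5, Th. 27 and Eq. (102)] gives
$$\epsilon^*(n,E,M)\ge\inf_{\|x^n\|^2\le E}\mathbb P[J<\log M-\log E\mid X^n=x^n]-1/E. \tag{14}$$
To bound the infimum asymptotically, it suffices to consider an arbitrary sequence of codewords, one for each $E$.

Fix $x^n$ and let $u_i\triangleq|x_i|^2$. Let $N_i$ be $\sqrt2$ times the component of $Z_i$ in the direction of $H_ix_i$, where the direction is $1$ if $H_ix_i=0$. The $N_i$ are i.i.d. standard normal and independent of $H^n$. Moreover, $N_i^2\le2|Z_i|^2$ and
$$|Y_i|^2=u_iG_i+\sqrt{2u_iG_i}\,N_i+|Z_i|^2.$$

Let $q_\rho(\cdot|h)$ be the density of $\mathcal{CN}(0,1+\rho|h|^2)$. The log-likelihood ratio of the $i$th output against $q_\rho$ is
$$j_i(\rho)=\log(1+\rho G_i)+\frac{|Y_i|^2}{1+\rho G_i}-|Z_i|^2=B_i+u_i\tilde G_i+\sqrt{2u_i\tilde G_id_i}\,N_i \tag{15}$$
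where
$$d_i\triangleq\frac1{1+\rho G_i},\qquad\tilde G_i\triangleq d_iG_i,\qquad B_i\triangleq\log(1+\rho G_i)-\rho\tilde G_i|Z_i|^2.$$
With $\mu\triangleq\mathbb E[\tilde G_i]\in[1-\kappa\rho,1]$, we have
$$\mathbb E[B_i]=C(\rho)-\rho\mu,\qquad\mathbb E[B_i^2]\le3\kappa\rho^2,\qquad B_i\ge-|Z_i|^2. \tag{16}$$
The Cauchy–Schwarz inequality gives $|Y_i|^2\le(1+EG_i)(u_i/E+|Z_i|^2)$. Hence,
$$j_i(E)\le\log(1+EG_i)+1. \tag{17}$$

Finally, consider a *pulse block*, in which the symbol $\sqrt u$ is sent in one of $n_0$ positions, chosen uniformly. Let $\Lambda_t$ be the likelihood ratio of a pulse against no pulse at position $t$. By symmetry, we may assume that the pulse is in position $1$. The information density of the block is
$$\log\Lambda_1-\log(\Lambda_1/n_0+\bar\Lambda),\qquad\bar\Lambda\triangleq\frac1{n_0}\sum_{t\ge2}\Lambda_t. \tag{18}$$
Here, $\log\Lambda_1=uG_1+\sqrt{2uG_1}N_1$. The variable $\bar\Lambda$ is independent of $\Lambda_1$, and $\mathbb E[\bar\Lambda]\le1$.

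### B. Achievability

Let $P=E/n$. Fix $a=(a_1,\dots,a_m)$, with $m=0$ if $b=0$. We use $m+1$ independent blocks of length $n_0=\lfloor n/(m+1)\rfloor$. The first $m$ are pulse blocks with energies $a_i\sqrt{2E}$. The last has i.i.d. $\mathcal{CN}(0,P_0)$ entries, where
$$n_0P_0=E-\sqrt{2E}\sum_ia_i-\sqrt E\,P^{1/4}.$$
The energy of the last block has variance $n_0P_0^2=O(EP)$. By Chebyshev's inequality, the last term in (13) vanishes.

The information density of the Gaussian block is $\sum_ij_i(P_0)$, where the $u_i$ are now i.i.d. exponential with mean $P_0$. By (16), the sum of the terms $B_i+u_i\tilde G_i$ has mean $n_0C(P_0)$ and variance $O(EP)$. Also, $E^{-1}\sum_iu_i\tilde G_id_i\to1$ in probability. This information density therefore equals
$$n_0C(P_0)+\sqrt{2E}\,N+o_{\mathbb P}(\sqrt E).$$
Furthermore,
$$n_0C(P_0)=nC(P)-\sqrt{2E}\sum_ia_i+o(\sqrt E).$$
For $b=0$, this follows from $0\le C'\le1$. For $b>0$, it follows from $\rho-\kappa\rho^2/2\le C(\rho)\le\rho$ and $E^2/n\to0$.

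The quantity (18) is at least $\min\{\log\Lambda_1,\log n_0\}-\log(1+\bar\Lambda)$. Denote by $G_i$ the gain seen by the $i$th pulse. That pulse then contributes at least $\sqrt{2E}\min\{a_iG_i,b\}-o_{\mathbb P}(\sqrt E)$. Adding all blocks, we obtain
$$\frac{\imath-\log M}{\sqrt{2E}}\ge z+N-S_b(a)-o_{\mathbb P}(1).$$
By (13) and the symmetry of $N$, $\limsup\epsilon^*\le\mathbb P[N+S_b(a)>z]$. Taking the infimum over $a$ completes this part.

### C. Converse

In (14), we choose the memoryless auxiliary distribution under which $H$ has its true law and $Y$ has conditional density
$$\frac{q_P+n^{-1}q_E}{1+1/n},\qquad P=E/n.$$
Since $n\log(1+1/n)\le1$,
$$J\le1+\sum_{i=1}^n\min\{j_i(P),\ \log n+j_i(E)\}. \tag{19}$$
From now on, $d_i$, $\tilde G_i$, $B_i$, and $\mu$ refer to $\rho=P$.

**Lemma 6.** *Let $E\to\infty$ and $P\to0$. Let $L=L(E)\in(0,\infty]$ satisfy $L\ge\delta\sqrt E$ and $\log n\le(1-\delta)L$ for a fixed $\delta\in(0,1)$. Define*
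$$T_i\triangleq\min\{u_i\tilde G_i,L\},\qquad T\triangleq\sum_iT_i,\qquad T'\triangleq\sum_iT_id_i.$$
*Then, for every sequence of codewords,*
$$J\le nC(P)+T-\mu E+\sqrt{2T'}\,N+o_{\mathbb P}(\sqrt E). \tag{20}$$

*Proof:* Call an index $i$ *saturated* if $u_i\tilde G_i>L$. The probability that some saturated index has $G_i>E$ or $|Z_i|^2>\log E$ is at most
$$\sum_i\frac{u_i}L\,\mathbb E\big[G_i\big(1\{G_i>E\}+1\{|Z_i|^2>\log E\}\big)\big]\le\frac{\kappa+1}L\to0.$$
Outside this event, and for large $E$, every saturated index satisfies
$$\begin{aligned}\log n+j_i(E)&\le(1-\delta)L+\log(1+E^2)+1\\&\le L-\log E-2\sqrt{L\log E}\\&\le B_i+T_i+\sqrt{2T_id_i}\,N_i.\end{aligned}$$
The first step uses (17), and the second holds because $L/\log E\to\infty$. The third uses (16), $T_i=L$, and $N_i^2\le2|Z_i|^2$.

For an unsaturated index, the last expression equals $j_i(P)$. So (19) gives
$$J\le1+\sum_iB_i+T+\sum_i\sqrt{2T_id_i}\,N_i.$$
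By (16), $\sum_iB_i=nC(P)-\mu E+O_{\mathbb P}(\sqrt{EP})$. Given $H^n$, the last sum is normal with mean zero and variance $2T'$. ∎

Choose a finite $b'>b$, or $b'=\infty$ if $b=\infty$. Apply Lemma 6 with $L=b'\sqrt{2E}$, and set $S\triangleq(\mu E-T)/\sqrt{2E}$. After replacing $N$ by $-N$, we obtain from (7) and (20) that
$$\mathbb P[J<\log M-\log E]\ge\mathbb P\big[S+\sqrt{T'/E}\,N>z+o_{\mathbb P}(1)\big].$$

We next remove the factor $\sqrt{T'/E}$. Note that $0\le T-T'\le P\sum_iu_iG_i^2$, and the right-hand side has mean at most $\kappa PE$. So on the event $|S|\le E^{1/4}$, we have $T'/E=1+o_{\mathbb P}(1)$. On its complement, the sign of $S$ decides the inequality up to an event of vanishing probability, with or without the factor, because $\mathbb E[T']\le E$. Since $S+N$ has a density bounded by $1$, we conclude that
$$\mathbb P[J<\log M-\log E]\ge\mathbb P[S+N>z]-o(1). \tag{21}$$

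Suppose that $b=0$. The gain $\tilde G/\mu$ has mean one, and with $a_i=\mu u_i/\sqrt{2E}$ we have
$$S\ge\sum_i\big(a_i-\min\{a_i\tilde G_i/\mu,\,b'\}\big).$$
Part 2 of Lemma 2 holds for all fading distributions at once. For small $b'$, it shows that the right-hand side of (21) is at least $Q(z)-o(1)$.

Suppose that $b>0$, and set $a_i=u_i/\sqrt{2E}$. Since $\tilde G_i\le G_i$ and $1-\mu\le\kappa P$, we have $S\ge S_{b'}(a)-\kappa P\sqrt E$. Here, $P\sqrt E\to0$. Thus $\liminf\epsilon^*\ge\Psi_{b'}(z)$. If $b<\infty$, let $b'\downarrow b$ and use part 1 of Lemma 2. ∎

*Remark 3:* Take $L=2\log n+\sqrt E$ in Lemma 6. Then $\mathbb E[T]\le\mu E$ and $\operatorname{Var}[T]\le LE$, so $J\le E+O_{\mathbb P}(\sqrt{LE})$. If $\log n=o(E)$, then (14) shows that $\epsilon^*\to1$ whenever $\liminf(\log M)/E>1$. Together with Appendix I-B, this proves the first-order claim in Section III.

## Appendix II: Proof of Lemma 2

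### A. A Tail Inequality

**Lemma 7.** *Let $z\ge2$ and $b=b_0(z)$. Let $\xi$ have mean zero and finite variance $\lambda$. Then $\mathbb E[\Phi(b\xi-z)]\ge Q(z)$ under either of the following conditions:*

*(a) $\mathbb E[\xi^4]\le\lambda+3\lambda^2$;*

*(b) $\mathbb E[\xi^4]\le K\lambda^2$ and $Q(z)\le2/(5K)$.*

*Proof:* The quantity $f_z(9z)=\Phi(8z)-Q(z)-9z\phi(z)$ increases with $z\ge2$. At $z=2$, it exceeds $0.977-0.972$. Hence $b\ge9z\ge18$.

*Step 1: Large variance.* Since $f_z\ge0$ on $[0,b]$ and $f_z(b)=0$, we have for all real $t$
$$\Phi(bt-z)\ge\Phi(b-z)\min\{t^+,1\}\ge0.97\min\{t^+,1\}.$$
Consider the polynomial
$$F(t)\triangleq2t+3t^2-t^4=t(2-t)(1+t)^2.$$
It is nonpositive for $t\le0$, it is at most $4t$ for $t\ge0$, and its maximum is $(9+6\sqrt3)/4<4.85$. Therefore $\Phi(bt-z)\ge F(t/\sqrt\rho)/5$ for every $\rho\ge1$. If also $\mathbb E[\xi^4]\le\rho\lambda$, then
$$\mathbb E[\Phi(b\xi-z)]\ge\frac{2\lambda}{5\rho}. \tag{22}$$

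Under (a) with $\lambda\ge1/14$, take $\rho=1+3\lambda$. The bound (22) is then at least $2/85>Q(2)$. Under (b) with $K\lambda\ge1$, take $\rho=K\lambda$. Condition (b) with $K\lambda<1$ implies (a). It remains to treat (a) with $\lambda<1/14$.

*Step 2: Small variance.* Let $A\triangleq zb\in[36,b^2/9]$ and
$$\psi(t)\triangleq\frac{f_z(bt)}{b\phi(z)}=\int_0^t\big(e^{Aw-b^2w^2/2}-1\big)\,dw.$$
Then $\psi(1)=0$, and we must show that $\mathbb E[\psi(\xi)]\ge0$. For $t\ge1/2$,
$$At-b^2t^2/2\le-5b^2t/36\le-22.5. \tag{23}$$
In particular, $c\triangleq-\psi'(1)/2\in(0.49,0.5)$. Let $g(u)\triangleq18u^2/(1+18u)$, which is convex and increasing on $[0,\infty)$. We claim that
$$\psi(t)\ge ct^2(1-t^2)+\tfrac34g(t^-),\qquad t\in\mathbb R. \tag{24}$$

For $t\ge1/2$, (23) and $b^2t\ge162$ give $\psi''(t)\ge-b^2te^{-5b^2t/36}>-10^{-7}$. The second derivative of $ct^2(1-t^2)$ is at most $-c$. The difference of the two sides of (24) is thus convex on $[1/2,\infty)$. It vanishes together with its derivative at $t=1$, so it is nonnegative.

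For $0\le t\le1/2$, the derivative of $\psi(t)-t^2/2$ has the sign of $At-b^2t^2/2-\log(1+t)$. This function is concave, vanishes at $0$, and has positive slope there. Hence $\psi(t)-t^2/2$ first increases and then decreases. It vanishes at $0$. It is positive at $1/2$, because $\psi(1)=0$ and (23) give $\psi(1/2)>0.49$. So $\psi(t)\ge t^2/2$, which implies (24).

For $t=-u<0$,
$$\psi(-u)\ge\int_0^u(1-e^{-36w})\,dw\ge\int_0^u\big(1-(1+18w)^{-2}\big)\,dw=g(u).$$
Moreover, $cu^2(1-u^2)\le g(u)/4$. This is clear for $u\ge1$. For $u<1$, it follows from $(1-u^2)(1/18+u)\le1/18+0.385<1/2$. This proves (24).

By Hölder's inequality and (a),
$$\mathbb E[\xi^-]=\tfrac12\mathbb E|\xi|\ge\frac{\lambda}{2\sqrt{1+3\lambda}}\ge0.45\lambda.$$
Taking expectations in (24) and using Jensen's inequality, we obtain
$$\mathbb E[\psi(\xi)]\ge-\tfrac32\lambda^2+\tfrac34g(0.45\lambda)\ge\big(-\tfrac32+\tfrac34\cdot2.3\big)\lambda^2\ge0. \qquad∎$$

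### B. Proof of the Five Claims

*Part 1:* The empty sequence gives $\Psi_b\le Q$. Monotonicity and the Lipschitz property follow from (6). Since $S_{rb}(ra)=rS_b(a)$, the difference $|\Psi_{rb}(z)-\Psi_b(z)|$ is at most the total variation distance between $N-z$ and $(N-z)/r$. This distance vanishes as $r\to1$.

*Part 2:* For $b<\infty$, write $S_b(a)=W+d$, where $d\triangleq\mathbb E[S_b(a)]\ge0$. The variable $W$ is a sum of independent centered variables bounded in modulus by $b$. With $\sigma^2\triangleq\operatorname{Var}[W]$,
$$|\mathbb E[W^3]|\le b\sigma^2,\qquad\mathbb E[W^4]\le b^2\sigma^2+3\sigma^4.$$
Also, $\mathbb P[N+S_b(a)>z]\ge\mathbb E[\Phi(W-z)]$. For $z\ge2$ and $b=b_0(z)$, apply Lemma 7(a) to $\xi=W/b$.

Now let $z>0$ be arbitrary. The third and fourth derivatives of $\Phi$ are bounded by $1$, so Taylor's theorem gives
$$\mathbb E[\Phi(W-z)]-Q(z)\ge\sigma^2\big(z\phi(z)/2-b-b^2-3\sigma^2\big).$$
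This is nonnegative if $\sigma^2\le\sigma_0^2\triangleq z\phi(z)/12$ and $b+b^2\le z\phi(z)/4$. The Berry–Esseen theorem [11, Sec. XVI.5] gives
$$\mathbb E[\Phi(W-z)]\ge Q\big(z/\sqrt{1+\sigma^2}\big)-6b/\sigma. \tag{25}$$
If $b$ is small enough, this is at least $Q(z)$ for all $\sigma\ge\sigma_0$.

*Part 3:* By monotonicity, we may assume that $b<\infty$. Take $m=1$ and $a_1=(1-p)b$. Then $S_b(a)$ equals $(1-p)b$ with probability $p$ and $-pb$ otherwise. Hence
$$\mathbb P[N+S_b(a)>z]=Q(z)+pf_z(b)+O(p^2)$$
and $f_z(b)<0$.

*Part 4:* By (25) and Chebyshev's inequality, there is a $\Gamma$ such that
$$\mathbb P[N+S_b(a)>y]\ge\tfrac12\big(Q(z)+\tfrac12\big)>Q(z)$$
whenever $\sigma^2+d^2>\Gamma^2$. For all other $a$, we have $|S_b(a)|\le2\Gamma$ with probability at least $3/4$. Then $\mathbb P[y<N+S_b(a)\le z]\ge\eta$ for some $\eta>0$ that does not depend on $a$. It follows that $\mathbb P[N+S_b(a)>y]\ge\Psi_b(z)+\eta=Q(z)+\eta$.

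*Part 5:* The sum $W=S_\infty(a)=\sum_ia_i(1-G_i)$ is centered, with variance $\sigma^2=v\sum_ia_i^2$. Moreover,
$$\mathbb E[W^4]\le3\sigma^4+(K-3)v^2\sum_ia_i^4\le K\sigma^4.$$
Apply Lemma 7(b) to $\xi=W/b_0(z)$. ∎

## Appendix III: Proof of Theorem 5

Define
$$s\triangleq\frac1{2(\alpha-1)}\in(0,1),\qquad u_*\triangleq\frac\theta{s(1+s)}$$
so that $V(\alpha)=2+vu_*$. Fix $\zeta>0$. Suppose that $(\log n)/\log E\to\alpha$ and $\log M=E+\zeta\sqrt E+o(\sqrt E)$. We shall prove that
$$\epsilon^*(n,E,M)\to\Phi\big(\zeta/\sqrt{V(\alpha)}\big). \tag{26}$$
Taking $M=2^k$ and $E=k\log2-\zeta\sqrt{k\log2}$ then yields (12), since the limit is strictly increasing in $\zeta$ and equals $\epsilon$ at $\zeta=-\sqrt{V(\alpha)}\,Q^{-1}(\epsilon)$.

### A. Achievability

Fix $u\in(0,u_*)$, and choose $r\in(s,1]$ with $ur(1+r)<\theta$. We use $m=\lfloor E/u\rfloor$ independent pulse blocks, each of energy $u$ and length $n_0=\lfloor n/m\rfloor=E^{\alpha-1+o(1)}$.

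Let $\Delta$ be the sum over all blocks of the subtracted term in (18). It is the log-likelihood ratio of the output distribution against the distribution with zero input. By Jensen's inequality and $\log(1+t)\le t^r/r$,
$$\mathbb E[\Delta]\le m\,\mathbb E[\log(1+\Lambda_1/n_0)]\le\frac m{rn_0^r}\,\mathbb E\big[e^{ur(1+r)G}\big]=o(\sqrt E).$$
In the last step, the expectation is finite by the tail assumption, and $r(\alpha-1)>1/2$. Since $\mathbb E[\Delta^-]\le\mathbb E[e^{-\Delta}]\le1$, we obtain $\Delta=o_{\mathbb P}(\sqrt E)$.

The $m$ terms $\log\Lambda_1$ are i.i.d., with mean $u$ and variance $2u+vu^2$. The central limit theorem and (13) give $\limsup\epsilon^*\le\Phi(\zeta/\sqrt{2+vu})$. Now let $u\uparrow u_*$.

### B. Converse

We modify the auxiliary distribution so that it penalizes codewords with many strong symbols. The penalty counts visits to a rare set, an idea from sparse-mixture detection [12].

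Fix $u>u_*$, and let
$$\ell\triangleq\log E,\qquad c_1\triangleq\theta/u+s^2,\qquad c_0\triangleq c_1+1+2s.$$
Since $c_1<s(1+2s)$, we have $c_0/c_1>1+1/s=2\alpha-1$. We can therefore choose $w>0$ such that $c_1w<1/2$ and $c_0w>\alpha-1/2$. Set $\eta\triangleq(1/2-c_1w)/3$ and
$$\mathcal A\triangleq\{(y,h):u|h|^2>w\ell,\ |y|^2>(1+s)^2w\ell\}.$$

With zero input, $\mathcal A$ has probability $\pi_0=E^{-c_0w+o(1)}$. Thus $n\pi_0=o(\sqrt E)$.

If $u_i\ge u$, then $|Y_i|\ge\sqrt{uG_i}+N_i/\sqrt2$. In that case, $(Y_i,H_i)\in\mathcal A$ with probability at least
$$\pi_1\triangleq\mathbb P[uG>w\ell]\,Q\big(s\sqrt{2w\ell}\big)=E^{-c_1w+o(1)}.$$

We use the memoryless auxiliary distribution whose density, with respect to the product of Lebesgue measure and the law of $H$, is
$$\frac{(1+1_{\mathcal A})q_0+n^{-1}q_E}{1+\pi_0+1/n}.$$
As in (19),
$$J\le n\pi_0+1+\sum_i\min\big\{j_i(0)-1_{\mathcal A}(Y_i,H_i)\log2,\ \log n+j_i(E)\big\}.$$

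Let $\mathcal I\triangleq\{i:u_i\le\ell^2\}$. At most $E/\ell^2$ indices lie outside $\mathcal I$. With probability tending to one, all of them have $G_i\le E$. By (17), they then satisfy $\log n+j_i(E)\le\ell^2<u_i$ for large $E$. Consequently,
$$J\le E+D-\nu\log2+o_{\mathbb P}(\sqrt E) \tag{27}$$
where $D\triangleq\sum_{i\in\mathcal I}(j_i(0)-u_i)$, and $\nu$ is the number of $i\in\mathcal I$ with $(Y_i,H_i)\in\mathcal A$.

The summands of $D$ are independent and centered, with variances $2u_i+vu_i^2$. Here $v>0$, since $G$ is unbounded. Their third absolute moments are $O(u_i^{3/2}+u_i^3)$, which is $O(\ell^2)$ times their variances. Let $m$ be the number of $i\in\mathcal I$ with $u_i>u$. We distinguish two cases.

*1) The case $m>E^{1-\eta}$:* The count $\nu$ stochastically dominates a binomial variable with mean $m\pi_1\ge E^{1/2+2\eta-o(1)}$. Hence $\nu\ge E^{1/2+\eta}$ with probability tending to one. Since $D=O_{\mathbb P}(\ell\sqrt E)$, the probability in (14) tends to one by (27).

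*2) The case $m\le E^{1-\eta}$:* Now
$$\operatorname{Var}[D]\le(2+vu)E+v\ell^4E^{1-\eta}=(2+vu+o(1))E.$$
If $\operatorname{Var}[D]\le\sqrt E$, the probability in (14) tends to one by Chebyshev's inequality. Otherwise, the Berry–Esseen theorem applies to $D$ with error $O(\ell^2E^{-1/4})$. As $\zeta>0$, it shows that this probability is at least $\Phi(\zeta/\sqrt{2+vu})-o(1)$.

In both cases, $\liminf\epsilon^*\ge\Phi(\zeta/\sqrt{2+vu})$. Letting $u\downarrow u_*$ proves (26). ∎

## References

[1] W. Yang, A. Collins, G. Durisi, Y. Polyanskiy, and H. V. Poor, "Beta-beta bounds: Finite-blocklength analog of the golden formula," arXiv:1706.05972, 2017.

[2] S. Verdú, "Spectral efficiency in the wideband regime," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, pp. 1319–1343, 2002.

[3] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Minimum energy to send $k$ bits through the Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, pp. 4880–4902, 2011.

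[4] W. Yang, G. Durisi, and Y. Polyanskiy, "Minimum energy to send $k$ bits over multiple-antenna fading channels," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, pp. 6831–6853, 2016.

[5] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, pp. 2307–2359, 2010.

[6] A. Collins and Y. Polyanskiy, "Coherent multiple-antenna block-fading channels at finite blocklength," arXiv:1704.06962, 2017.

[7] W. Yang, G. Caire, G. Durisi, and Y. Polyanskiy, "Optimum power control at finite blocklength," arXiv:1406.5422, 2014.

[8] S. He, J. Zhang, and S. Zhang, "Bounding probability of small deviation: A fourth moment approach," *Math. Oper. Res.*, vol. 35, no. 1, pp. 208–232, 2010.

[9] B. Garnett, "Small deviations of sums of independent random variables," arXiv:1804.01529, 2018.

[10] W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang, and Z. Zhou, "Sharp small-deviation inequalities for sums of independent nonnegative random variables," arXiv:2607.23980, 2026.

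[11] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. 2, 2nd ed. New York: Wiley, 1971.

[12] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, no. 3, pp. 962–994, 2004.
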